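# High-dimensional Inference via Weakly Convex Regularizers: The Price of Limited Non-convexity under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularized least squares problem stays convex if the concavity of its regularizer is at most a fraction $\nu\in(0,1)$ of the curvature of the loss. We ask how much accuracy this restriction costs in linear regression with Gaussian noise of known level. For every fixed design and every estimator, we construct such a regularizer whose prediction risk at noise level $\sigma$ is, at every parameter, at most that of the estimator at noise level $\sigma/\nu$. The factor $1/\nu$ cannot be reduced. At equal noise levels, one such regularizer matches the worst-case prediction risk of the estimator on all sets star-shaped about the origin, up to the factor $2\log(1/\nu)/(1-\nu)-1$. This factor exceeds the best possible one by less than $1$. For standard Gaussian designs, $\nu\le1/2$ and any bounded parameter set, we also construct a $\nu$-weakly convex regularizer that does not depend on the design. With high probability, all its stationary solutions are accurate once the sample size is of order $w^2\log(1/\nu)$, where $w$ is a Gaussian width of the set. These are existence results. The regularizers need not be separable, and we do not claim that they can be evaluated efficiently.

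## 1 INTRODUCTION

High-dimensional inference relies on prior knowledge about the parameter, which usually enters through a regularizer. Convex regularizers give stable estimators and have no spurious local optima, but they can be statistically suboptimal (Celentano and Montanari, 2022; Tan *et al.*, 2026). Unrestricted non-convex regularizers, such as the $\ell_0$-norm, can be more accurate, but they lose both advantages.

Pan and Zhang (2013) asked which regularizers do well in both inference and optimization. They proposed sparsity penalties with Lipschitz derivatives, a family that includes SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). These penalties are *weakly convex*: their concavity is bounded, so the curvature of the loss can absorb it. The same principle underlies convexity-preserving penalties in signal processing (Selesnick, 2017) and learned regularizers in imaging (Goujon *et al.*, 2024).

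The statistical theory has mostly treated particular penalties and particular structures. Pan and Zhang (2013) obtain global optimality for stationary solutions that are assumed to be sparse. Wang *et al.* (2014) and Loh and Wainwright (2015) obtain optimal rates for sparse parameters under curvature conditions on the design, using path following and a side constraint respectively. On some designs, every separable penalty has an inaccurate local optimum (Zhang *et al.*, 2017).

The closest general result is due to Gribonval (2011): every posterior mean under Gaussian noise is a penalized least squares estimator. Its penalty may cancel all the curvature of the loss, so no stability bound follows. Gribonval and Nikolova (2020) characterize the estimators obtained when only a fraction $\nu<1$ of the curvature is cancelled. To our knowledge, the accuracy attainable within this class has not been determined.

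In this paper, we compare this class with *all* estimators. The noise is Gaussian with known level throughout. Our contributions are as follows.

- For any fixed design, weakly convex regularizers dominate arbitrary estimators in prediction risk, at every parameter, when those estimators face a random noise level between $\sigma$ and $\sigma/\nu$ (Theorem 1). The inequality has constant $1$ and no remainder.

- At equal noise levels, the loss in worst-case prediction risk on star-shaped sets is at most $2\log(1/\nu)/(1-\nu)-1$ (Corollary 2). This is below $1.78$ for $\nu=1/2$ and below $8.31$ for $\nu=0.01$, in every dimension.

- Already for the identity design and sparse parameters, the level $\sigma/\nu$ is exactly optimal, and the last factor is optimal up to an additive term less than $1$ (Theorem 2). No dimension-free factor is possible for convex regularizers.

- For standard Gaussian designs, $\nu\le1/2$ and any bounded parameter set, there is a design-independent regularizer whose stationary solutions all have small parameter error with high probability. The sample size needed is of order $w^2\log(1/\nu)$, with $w$ as in Definition 2 (Theorem 3).

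Proximal methods need no sparse-path assumption for these regularizers (Section 4). Our results concern what weak convexity permits statistically. They do not bound the cost of constructing the regularizer or of a proximal step.

## 2 WEAKLY CONVEX PENALTY

We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard Gaussian vector.

**Definition 1** *Let $0\le\nu<1$. A function $r:\mathbb R^n\to(-\infty,+\infty]$ is $\nu$-weakly convex if $r(\theta)+\frac\nu2\|\theta\|^2$ is proper, lower semicontinuous and convex. It is $\nu$-weakly convex relative to $X\in\mathbb R^{m\times n}$ if the same holds for $r(\theta)+\frac{\nu}{2m}\|X\theta\|^2$.*

The two notions agree when $X^TX=mI$. The subdifferential $\partial r$ is that of the convex function minus the gradient of the added quadratic. A penalty of Pan and Zhang (2013) whose basis function has a $\nu$-Lipschitz derivative is $\nu$-weakly convex. Definition 1 keeps this one-sided bound and drops separability.

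The *shrinkage function* of a $\nu$-weakly convex $r$ is

$$T_r(y)=\arg\min_x\left\{\tfrac12\|y-x\|^2+r(x)\right\}.$$

Let $\mathcal T_\nu$ be the set of these maps. It has the following known description (Moreau, 1965; Gribonval and Nikolova, 2020).

**Lemma 1** *$T\in\mathcal T_\nu$ if and only if*

$$T(y)=\frac{y-\nabla\psi(y)}{1-\nu}\tag{1}$$

*for a convex $\psi$ with $1$-Lipschitz gradient. In particular, $\mathcal T_\nu$ is convex and closed under locally uniform limits, and its members are $(1-\nu)^{-1}$-Lipschitz.*

## 3 INFERENCE

We observe $y=X\theta^*+e$, where $X\in\mathbb R^{m\times n}$ and $e\sim N(0,\sigma^2I)$ with $\sigma>0$. The regularized estimator is

$$\hat\theta\in\arg\min_\theta\mathcal F(\theta),\qquad \mathcal F=\mathcal L+r,\qquad \mathcal L(\theta)=\frac1{2m}\|y-X\theta\|^2.\tag{2}$$

A point $\theta$ is a *stationary solution* if $0\in\partial\mathcal F(\theta)$.

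### 3.1 Fixed Designs

For an estimator $\tilde\theta$, possibly randomized, the prediction risk at parameter $\theta$ and noise level $\sigma$ is

$$\mathcal R(\tilde\theta;\theta,\sigma)=\mathbb E\,\|X\tilde\theta(X\theta+\sigma g)-X\theta\|^2.$$

**Theorem 1** *Let $X$ be any design, $\sigma>0$ and $0<\nu<1$. Let $(\tilde\theta_b)_{b\in[\nu,1]}$ be any jointly measurable family of estimators. There is a regularizer, $\nu$-weakly convex relative to $X$, with the following properties. Problem (2) has a solution for every $y$. The fitted vector $X\hat\theta$ is unique and is a $(1-\nu)^{-1}$-Lipschitz function of $y$. For every $\theta\in\mathbb R^n$,*

$$\mathcal R(\hat\theta;\theta,\sigma)\le\int_\nu^1\mathcal R(\tilde\theta_b;\theta,\sigma/b)\,\frac{2b-\nu}{1-\nu}\,db.\tag{3}$$

The weight in (3) is a probability density. The regularizer depends on $X$, $\sigma$, $\nu$ and the competing family, but not on $\theta$ or $y$. There is no condition on the design, and $n$ may exceed $m$.

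**Corollary 1** *For all $X,\sigma,\nu$ as in Theorem 1 and every estimator $\tilde\theta$, there is a regularizer, $\nu$-weakly convex relative to $X$, such that*

$$\mathcal R(\hat\theta;\theta,\sigma)\le\mathcal R(\tilde\theta;\theta,\sigma/\nu)\qquad\text{for all }\theta.$$

For example, take $\nu=1/2$. Any prediction risk function attainable with one response per design point is also attained, or improved, with four responses per design point by a convex problem of the form (2).

Call $\Theta$ *star-shaped* if $b\Theta\subset\Theta$ for all $b\in[0,1]$. Examples include sparse vectors, $\ell_q$-balls, low-rank matrices and tensors, and their unions and intersections. Define

$$K_+(\nu)=\frac{2\log(1/\nu)}{1-\nu}-1,\qquad K_-(\nu)=\frac{2\log(1/\nu)-2(1-\nu)}{(1-\nu)^2}.$$

**Corollary 2** *For all $X,\sigma,\nu$ as in Theorem 1 and every estimator $\tilde\theta$, there is one regularizer, $\nu$-weakly convex relative to $X$, such that for all nonempty star-shaped $\Theta$,*

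$$\sup_{\theta\in\Theta}\mathcal R(\hat\theta;\theta,\sigma)\le K_+(\nu)\,\sup_{\theta\in\Theta}\mathcal R(\tilde\theta;\theta,\sigma).$$

Hence these regularizers attain the minimax prediction rate on every star-shaped set. One regularizer serves all the sets, so adaptive guarantees transfer as well.

### 3.2 Lower Bounds

The next theorem applies to all Lipschitz estimators with the constant in Lemma 1, whether or not they come from a regularizer.

**Theorem 2** *Let $X=I$ and $0<\nu<1$.*

1. *For every $c\in(0,1/\nu)$ and $\epsilon>0$, there are a dimension, a finite set $\Theta$ of $1$-sparse vectors and an estimator $\tilde\theta$ with $\max_\Theta\mathcal R(\tilde\theta;\theta,c)\le\epsilon$, such that every $(1-\nu)^{-1}$-Lipschitz estimator $T$ has $\max_\Theta\mathcal R(T;\theta,1)\ge1/\epsilon$.*

2. *For every $K<K_-(\nu)$, there are a dimension, a cone $\Theta$ of sparse vectors and a hard thresholding estimator $\tilde\theta$ such that every $(1-\nu)^{-1}$-Lipschitz estimator $T$ has*
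$$\sup_\Theta\mathcal R(T;\theta,1)\ge K\sup_\Theta\mathcal R(\tilde\theta;\theta,1).$$

By part 1, the level $\sigma/\nu$ in Corollary 1 cannot be lowered, even if a constant factor and an additive $O(\sigma^2)$ term are allowed. By part 2, the best factor in Corollary 2 lies between $K_-(\nu)$ and $K_+(\nu)$. Since $\log(1/\nu)>1-\nu$,

$$K_+(\nu)-K_-(\nu)=\frac{1-\nu^2-2\nu\log(1/\nu)}{(1-\nu)^2}<1.$$

The best factor therefore tends to $1$ as $\nu\to1$ and equals $2\log(1/\nu)+O(1)$ as $\nu\to0$. Convex regularizers admit no dimension-free factor, yet a very small amount of concavity gives a moderate one (Table 1).

Table 1: Bounds on the best factor in Corollary 2.

| $\nu$ | $0.9$ | $0.5$ | $0.1$ | $0.01$ | $0$ |
|---|---|---|---|---|---|
| Lower bound | 1.07 | 1.54 | 3.46 | 7.37 | $\infty$ |
| Upper bound | 1.11 | 1.78 | 4.12 | 8.31 | $\infty$ |

### 3.3 Gaussian Designs

The regularizers above depend on $X$ and control prediction. We next choose the regularizer before $X$ is drawn, and control the parameter error. When $m<n$, Problem (2) may now be non-convex, so we treat all its stationary solutions.

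**Definition 2** *The directional width of a nonempty set $\Theta\subset\mathbb R^n$ is*

$$w(\Theta)=\max\left\{1,\ \sup_{v\in\Theta}\mathbb E\sup_{v'\in\Theta\setminus\{v\}}\frac{|\langle g,v'-v\rangle|}{\|v'-v\|}\right\}.$$

For instance, $w^2=O(s\log(en/s))$ for any set of $s$-sparse vectors. The usual guarantee for methods that project exactly onto $\Theta$ is an error of order $\sigma w/\sqrt m$ from order $w^2$ samples (Oymak *et al.*, 2018).

**Theorem 3** *There is a universal constant $C$ with the following property. Let $\Theta\subset\mathbb R^n$ be nonempty and bounded, $0<\nu\le1/2$, $D=w(\Theta)^2\log(1/\nu)$ and $m\ge CD$. There is a finite $\nu$-weakly convex regularizer, depending only on $\Theta,\nu,\sigma,m$, such that the following holds for each $\theta^*\in\Theta$. If $X$ has i.i.d. $N(0,1)$ entries independent of $e$, then with probability at least $1-\exp(-10D)$, the function $\mathcal F$ is coercive and*

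$$\operatorname{dist}(0,\partial\mathcal F(\theta))\le\sigma\sqrt{D/m}\quad\Longrightarrow\quad\|\theta-\theta^*\|\le C\sigma\sqrt{D/m}\tag{4}$$

*for all $\theta\in\mathbb R^n$.*

There is no side constraint and no sparsity assumption on the stationary solutions. The bounds do not depend on the diameter of $\Theta$. In this model we do not claim that stationary solutions are global, or that the factor $\log(1/\nu)$ is necessary.

## 4 OPTIMIZATION METHOD

Let $\nu_{\mathcal L}$ be the largest eigenvalue of $X^TX/m$. The proximal method ISTA (Beck and Teboulle, 2009) with step size $\alpha>0$ is

$$\theta_{k+1}=\arg\min_\theta\left\{r(\theta)+\langle\nabla\mathcal L(\theta_k),\theta\rangle+\frac1{2\alpha}\|\theta-\theta_k\|^2\right\}.$$

The following consequences of weak convexity use standard arguments; see also Bayram (2016). The starting point $\theta_0$ is arbitrary.

**Theorem 4**

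1. *For the regularizer of Theorem 1, every stationary solution is global. If $\alpha\nu_{\mathcal L}\le1$, then for all $k\ge1$,*
$$\mathcal F(\theta_k)-\mathcal F(\hat\theta)\le\frac{\|\theta_0-\hat\theta\|^2}{2\alpha k}.$$

2. *For the regularizer of Theorem 3, let $\alpha\le1/(2\nu_{\mathcal L}+1)$. On the event of that theorem, the error bound in (4) holds for all but at most*
$$\frac{4m\,(\mathcal F(\theta_0)-\min\mathcal F)}{\alpha\sigma^2D}$$
*of the iterates $\theta_1,\theta_2,\dots$*

Part 1 gives the global optimality and the $1/k$ rate that Pan and Zhang (2013) obtain for their penalties along sparse paths. For the regularizers of Theorem 1, they hold along every ISTA path.

## 5 CONCLUSION

For prediction under Gaussian noise, regularizers exist that keep least squares convex and stable while competing with any estimator. Limiting their concavity to a fraction $\nu$ of the curvature costs, in the worst case, exactly a factor $1/\nu$ in noise level. On star-shaped sets at equal noise levels, it costs a factor $2\log(1/\nu)+O(1)$ in worst-case risk.

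The exact factor between $K_-$ and $K_+$ remains open. It is also open which kinds of prior knowledge admit such regularizers with efficiently computable shrinkage functions.

## 6 APPENDIX

We write $\gamma$ for the standard Gaussian law and its density, $H$ for differential entropy, and $\mathrm{KL}$ for relative entropy.

### 6.1 Proof of Lemma 1

Put $f=r+\frac\nu2\|\cdot\|^2$. Substituting $z=(1-\nu)x$ shows that $(1-\nu)T_r$ is the proximal map of the convex function $z\mapsto(1-\nu)f(z/(1-\nu))$. Every proper lower semicontinuous convex function arises in this way. By Moreau (1965), the proximal maps of such functions are exactly the $1$-Lipschitz gradients of convex functions, and this class is invariant under $P\mapsto\mathrm{Id}-P$. All the claims follow. □

### 6.2 Proof of Theorem 1

We first prove an average-case version in $\mathbb R^d$. Let $\mu$ be a random vector with finite support, independent of $g$. Put

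$$Z_b=b\mu+g,\qquad Y=Z_1,\qquad \mathrm{mmse}(b)=\mathbb E\|\mu-\mathbb E[\mu\mid Z_b]\|^2.$$

**Proposition 1** *For $0<\nu<1$,*

$$\inf_{T\in\mathcal T_\nu}\mathbb E\|T(Y)-\mu\|^2\le\int_\nu^1\mathrm{mmse}(b)\,\frac{2b-\nu}{1-\nu}\,db.$$

Set $\kappa=\nu/(1-\nu)$. The idea is to couple $Y$ with a vector $S$, of law $q$, that nearly minimizes

$$2\,\mathrm{KL}(q\|\gamma)+\kappa\,\mathbb E\|Y-S\|^2,$$

and to estimate $\mu$ by $(Y-\mathbb E[S\mid Y])/(1-\nu)$. This minimization is one step of the scheme of Jordan *et al.* (1998), which we use in its entropic form (Peyré, 2015). Lemma 2 adapts to this step the proofs by Fathi *et al.* (2020) and Chewi and Pooladian (2023) of the contraction theorem of Caffarelli (2000). Related Hessian bounds appear in Lee (2018). Lemma 4 is modelled on the transport inequality of Talagrand (1996).

Let $B=\max\|\mu\|$, and let $p=e^{-V}$ be the density of $Y$. The function

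$$\tfrac12\|y\|^2-V(y)=\log\mathbb E\,e^{\langle y,\mu\rangle-\|\mu\|^2/2}+\text{const}$$

is convex and $B$-Lipschitz. In particular $\nabla^2V\preceq I$.

**Lemma 2** *For $0<\varepsilon<1/\kappa$, there are smooth functions $\psi,\phi$ of at most quadratic growth, with $0\preceq\nabla^2\psi\preceq I$, and a probability density*

$$q(s)\propto\exp\left(\kappa\phi(s)-\tfrac{1+\kappa}2\|s\|^2\right)\tag{5}$$

*with Gaussian tails, such that*

$$\pi(y,s)=\exp\left(\frac{\langle y,s\rangle-\psi(y)-\phi(s)}\varepsilon\right)p(y)q(s)\tag{6}$$

*is a probability density with marginals $p$ and $q$.*

*Proof.* Choose $\lambda\in(0,1)$ with

$$\frac1\lambda=\frac{1-\varepsilon\kappa}{\lambda+\varepsilon}+\varepsilon(1+\kappa).\tag{7}$$

A solution exists because the left side is larger near $0$, while at $\lambda=1$ the right side equals $1+\varepsilon^2(1+\kappa)/(1+\varepsilon)$.

Let $\mathcal C$ be the set of convex $\psi$ with $\psi(0)=0$ such that $\frac\lambda2\|y\|^2-\psi(y)$ is convex and $\lambda B$-Lipschitz. This set is nonempty and convex, and it is compact under locally uniform convergence. For $\psi\in\mathcal C$ define

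$$\phi(s)=\varepsilon\log\int e^{(\langle y,s\rangle-\psi(y))/\varepsilon}p(y)\,dy.\tag{8}$$

We have $\psi+\varepsilon V=\frac{\lambda+\varepsilon}2\|\cdot\|^2-A$, where $A$ is convex and $(\lambda+\varepsilon)B$-Lipschitz. Completing the square gives

$$\phi(s)=\frac{\|s\|^2}{2(\lambda+\varepsilon)}+\varepsilon\log\mathbb E\exp\left(\frac1\varepsilon A\Big(\frac s{\lambda+\varepsilon}+\sqrt{\tfrac\varepsilon{\lambda+\varepsilon}}\,g\Big)\right)+\text{const}.$$

The second term is $B$-Lipschitz, and it is convex by Hölder's inequality. By (7),

$$1+\kappa-\frac\kappa{\lambda+\varepsilon}=\frac1{\lambda(\lambda+\varepsilon)}>0,$$

so (5) defines a density with Gaussian tails. Now set

$$\psi^+(y)=\varepsilon\log\int e^{(\langle y,s\rangle-\phi(s))/\varepsilon}q(s)\,ds-c_0,$$

with $c_0$ chosen so that $\psi^+(0)=0$. As a log-Laplace transform, $\psi^+$ is smooth and convex. By (5) and (7), $\phi-\varepsilon\log q=\frac1{2\lambda}\|\cdot\|^2+A'$, where $A'$ is convex and $B$-Lipschitz because $0<1-\varepsilon\kappa<1$. Hence

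$$\psi^+(y)=\frac\lambda2\|y\|^2+\varepsilon\log\mathbb E\exp\left(-\frac1\varepsilon A'\big(\lambda y+\sqrt{\varepsilon\lambda}\,g\big)\right)+\text{const}.$$

The second term is $\lambda B$-Lipschitz. It is concave by Prékopa's theorem that a convolution of log-concave functions is log-concave. Thus $\psi^+\in\mathcal C$.

The map $\psi\mapsto\psi^+$ is continuous, by dominated convergence in the two Gaussian expectations. By the Schauder–Tychonoff theorem it has a fixed point, which is smooth and satisfies $0\preceq\nabla^2\psi\preceq\lambda I$. The $s$-marginal of (6) is $q$ by (8). Its $y$-marginal is $e^{c_0/\varepsilon}p$, and comparing total masses gives $c_0=0$. □

Given $(\mu,g)$, draw $S$ from $\pi(\cdot\mid Y)$. Differentiating the formula for $\psi=\psi^+$ gives

$$\mathbb E[S\mid\mu,g]=\nabla\psi(Y),\qquad\operatorname{Cov}(S\mid Y)=\varepsilon\nabla^2\psi(Y).\tag{9}$$

Let $M=\mathbb E\|\mu\|^2$ and $\mathcal I(b)=H(Z_b)-H(g)$. Guo *et al.* (2005) show that

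$$\mathcal I'(b)=b\,\mathrm{mmse}(b).\tag{10}$$

Below, $o(1)$ refers to $\varepsilon\to0$ with $\nu$, $d$ and the law of $\mu$ fixed. All entropies are finite, since all log-densities have at most quadratic growth.

**Lemma 3**

$$2\,\mathrm{KL}(q\|\gamma)+\kappa\,\mathbb E\|Y-S\|^2\le\nu M-2\mathcal I(\nu)-\nu\int_\nu^1\mathrm{mmse}(b)\,db+o(1).$$

*Proof.* By (5), $2\log(q/\gamma)=\kappa(2\phi-\|\cdot\|^2)+c_1$ for a constant $c_1$. By (6), $\mathbb E[\langle Y,S\rangle-\psi(Y)-\phi(S)]=\varepsilon\,\mathrm{KL}(\pi\|p\otimes q)\ge0$. Therefore

$$2\,\mathrm{KL}(q\|\gamma)+\kappa\,\mathbb E\|Y-S\|^2\le c_1+\kappa\,\mathbb E[\|Y\|^2-2\psi(Y)].\tag{11}$$

Apply Jensen's inequality to (8) under the law $N(y,\varepsilon I)$. Since $\nabla^2\psi\preceq I$ and $\nabla^2V\preceq I$, we obtain for all $y,s$

$$\phi(s)\ge\langle y,s\rangle-\psi(y)-\varepsilon V(y)-\frac{\varepsilon(1+\varepsilon)d}2+\frac{\varepsilon d}2\log(2\pi e\varepsilon).$$

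Let $p_b$ be the density of $Z_b$, and let $(Y',S')$ be any coupling of $p$ and $p_\nu$. The last inequality and $\mathrm{KL}(p_\nu\|q)\ge0$ give

$$\begin{aligned}2\,\mathrm{KL}(p_\nu\|\gamma)+\kappa\,\mathbb E\|Y'-S'\|^2&\ge c_1+\kappa\,\mathbb E[2\phi(S')-2\langle Y',S'\rangle+\|Y'\|^2]\\&\ge c_1+\kappa\,\mathbb E[\|Y\|^2-2\psi(Y)]-o(1).\end{aligned}\tag{12}$$

We choose the coupling by a flow, as in Benamou and Brenier (2000). The field $v_b(z)=\mathbb E[\mu\mid Z_b=z]$ is smooth, bounded and uniformly Lipschitz in $z$, and $\partial_bp_b+\operatorname{div}(p_bv_b)=0$. So the solution of $\dot z_b=v_b(z_b)$ with $z_\nu\sim p_\nu$ has $z_b\sim p_b$. For $(Y',S')=(z_1,z_\nu)$, the Cauchy–Schwarz inequality gives

$$\kappa\,\mathbb E\|Y'-S'\|^2\le\nu\int_\nu^1\mathbb E\|v_b(Z_b)\|^2db=\nu\int_\nu^1(M-\mathrm{mmse}(b))\,db.$$

Finally, $2\,\mathrm{KL}(p_\nu\|\gamma)=\nu^2M-2\mathcal I(\nu)$. Combine these facts with (11) and (12). □

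**Lemma 4** $\ \mathbb E\|S-g\|^2\le2\,\mathrm{KL}(q\|\gamma)+2\mathcal I(1)+\varepsilon d.$

*Proof.* Let $t=\mathbb E\operatorname{tr}\nabla^2\psi(Y)$. By (9) and Gaussian integration by parts, $\mathbb E\langle g,S\rangle=t$.

Compare the law of $S$ given $Y$ with $N(\nabla\psi(Y),\varepsilon I)$. Nonnegativity of relative entropy and (9) give

$$H(S\mid Y)\le\frac d2\log(2\pi\varepsilon)+\frac t2.$$

Stam's inequality states that a density $\rho$ with finite second moment and Fisher information $J=\int\|\nabla\rho\|^2/\rho$ has $H(\rho)\ge\frac d2\log(2\pi ed/J)$. Since $\log(1/x)\ge1-x$, it implies

$$H(\rho)\ge\frac d2\log(2\pi\varepsilon)+d-\frac{\varepsilon J}2.$$

By (6) and integration by parts, the law of $Y$ given $S$ has Fisher information

$$\mathbb E[\operatorname{tr}(\varepsilon^{-1}\nabla^2\psi(Y)+\nabla^2V(Y))\mid S],$$

whose mean is at most $t/\varepsilon+d$. Hence

$$H(Y\mid S)\ge\frac d2\log(2\pi\varepsilon)+d-\frac t2-\frac{\varepsilon d}2.$$

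It follows that $H(S)-H(Y)=H(S\mid Y)-H(Y\mid S)\le t-d+\varepsilon d/2$. Thus

$$\mathbb E\|S-g\|^2=\mathbb E\|S\|^2+d-2t\le\mathbb E\|S\|^2-d-2H(S)+2H(Y)+\varepsilon d.$$

This is the claim, because $2\,\mathrm{KL}(q\|\gamma)=\mathbb E\|S\|^2-d-2H(S)+2H(g)$. □

*Proof of Proposition 1.* Define $T\in\mathcal T_\nu$ by (1), with $\psi$ from Lemma 2. Apply (9) and Jensen's inequality, and expand the square using $Y-S-\mu=g-S$:

$$\begin{aligned}(1-\nu)^2\,\mathbb E\|T(Y)-\mu\|^2&\le\mathbb E\|Y-S-(1-\nu)\mu\|^2\\&=(1-\nu)\left[\mathbb E\|S-g\|^2+\kappa\,\mathbb E\|Y-S\|^2-\nu M\right].\end{aligned}$$

By Lemmas 3 and 4 and (10), the bracket is at most

$$2\mathcal I(1)-2\mathcal I(\nu)-\nu\int_\nu^1\mathrm{mmse}(b)\,db+o(1)=\int_\nu^1(2b-\nu)\,\mathrm{mmse}(b)\,db+o(1).$$

Let $\varepsilon\to0$. □

We now prove the theorem by the classical minimax argument. The case $X=0$ is trivial. Otherwise identify the range of $X$ isometrically with $\mathbb R^d$, and write $\mu=X\theta/\sigma$. The right side of (3) depends on $\theta$ only through $\mu$. Denote it by $\sigma^2Q(\mu)$, and put $R_T(\mu)=\mathbb E\|T(\mu+g)-\mu\|^2$.

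An observation at noise level $\sigma/b$ is equivalent to $Z_b$ together with independent noise. The posterior mean minimizes average squared error. So Proposition 1 gives, for all points $\mu_1,\dots,\mu_N$ with $Q(\mu_i)<\infty$ and all probability weights $a_i$,

$$\inf_{T\in\mathcal T_\nu}\sum_ia_iR_T(\mu_i)\le\sum_ia_iQ(\mu_i).\tag{13}$$

Consider the set of $x\in\mathbb R^N$ such that some $T\in\mathcal T_\nu$ has $R_T(\mu_i)\le x_i$ for all $i$. It is upward closed, and it is convex by Lemma 1. For every $\eta>0$ it contains the point $(Q(\mu_i)+\eta)_i$, since otherwise a separating hyperplane would give weights violating (13).

If $Q\equiv\infty$, choose any $T\in\mathcal T_\nu$. Otherwise fix $\mu_0$ with $Q(\mu_0)<\infty$. The sets $\{T\in\mathcal T_\nu:R_T(\mu)\le Q(\mu)+\eta\}$, indexed by $\mu$ and $\eta>0$, are closed under locally uniform limits by Fatou's lemma. We have just shown that they have the finite intersection property. The one with $\mu=\mu_0$ and $\eta=1$ is compact by the Arzelà–Ascoli theorem, because its members are uniformly Lipschitz and bounded at $\mu_0$. Hence some $T=T_{r_0}\in\mathcal T_\nu$ satisfies $R_T\le Q$ everywhere.

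Take $r(\theta)=(\sigma^2/m)\,r_0(X\theta/\sigma)$, which is $\nu$-weakly convex relative to $X$. Let $P$ be the orthogonal projection onto the range of $X$. The solutions of (2) are exactly the $\hat\theta$ with $X\hat\theta=\sigma T(Py/\sigma)$, and all the claims follow. □

### 6.3 Proofs of Corollaries 1 and 2

For Corollary 1, use $\tilde\theta_b(y)=\tilde\theta(y+\sigma\sqrt{\nu^{-2}-b^{-2}}\,g')$ with an independent standard Gaussian vector $g'$. Then $\mathcal R(\tilde\theta_b;\theta,\sigma/b)=\mathcal R(\tilde\theta;\theta,\sigma/\nu)$ for every $b$.

For Corollary 2, use $\tilde\theta_b(y)=\tilde\theta(by)/b$. Then $\mathcal R(\tilde\theta_b;\theta,\sigma/b)=b^{-2}\mathcal R(\tilde\theta;b\theta,\sigma)$, and

$$\int_\nu^1\frac{2b-\nu}{(1-\nu)b^2}\,db=K_+(\nu).\qquad\square$$

### 6.4 Proof of Theorem 2

We use rare spikes near the detection threshold, as in Donoho *et al.* (1992), at many amplitudes at once. Fix finitely many numbers $s_j>0$, and give each a block of $N$ coordinates with basis vectors $e_{j,1},\dots,e_{j,N}$. Put $\Lambda=\sqrt{2\log N}$ and

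$$\Theta_0=\Big\{\Lambda\sum_js_je_{j,i_j}:1\le i_j\le N\Big\}.$$

**Lemma 5** *As $N\to\infty$, uniformly over $(1-\nu)^{-1}$-Lipschitz maps $T$,*

$$\max_{\Theta_0}\mathcal R(T;\theta,1)\ge\frac{\Lambda^2}{(1-\nu)^2}\Big[\sum_j\big(\min\{1,s_j\}-\nu s_j\big)_+^2-o(1)\Big].$$

*Proof.* Symmetrizing over permutations within blocks does not increase the Lipschitz constant or the maximal risk. So we may assume that $T$ is equivariant under these permutations. The map $U(y)=y-(1-\nu)T(y)$ is monotone. Apply monotonicity to $y$ and its image under a transposition. This gives $(U_i-U_{i'})(y_i-y_{i'})\ge0$ for any two coordinates of the same block.

Take $\theta\in\Theta_0$ with all $i_j=1$, and $y=\theta+g$. Then

$$(1-\nu)(T(y)-\theta)=\nu\theta+g-U(y).\tag{14}$$

Consider a block with amplitude $s$. Let $t=\min\{1,s\}$ and fix $0<\zeta<t/4$. With probability tending to $1$, we have $|g_1|<\zeta\Lambda$, and at least $\zeta^{-2}$ other coordinates have $g_i\in[(t-2\zeta)\Lambda,(t-\zeta)\Lambda]$. Indeed, their number is binomial with mean tending to infinity. These coordinates have $y_i<y_1$, and therefore $U_i\le U_1$.

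If $U_1\le(t-3\zeta)\Lambda$, they contribute at least $\Lambda^2$ to the squared norm of (14). Otherwise the first coordinate contributes at least $(t-4\zeta-\nu s)_+^2\Lambda^2$. The latter bound thus holds for the block in both cases, on an event that does not depend on $T$. Sum over blocks, let $N\to\infty$, and then let $\zeta\to0$. □

*Part 1.* Use one block with $\max\{1,c\}<s<1/\nu$, and $\Theta=\Theta_0$. The lower bound in Lemma 5 tends to infinity. Let $\tilde\theta$ place the spike at the largest coordinate of $y$, and fix $c'\in(c,s)$. At noise level $c$, its probability of error is at most

$$N^{-(s-c')^2/c^2}+N^{1-(c'/c)^2}.$$

An error costs $2s^2\Lambda^2$, so its risk tends to $0$.

*Part 2.* Take $s_j=e^{j\eta}$ for $|j|\le J$, and $\Theta=\{c\theta:c\ge0,\ \theta\in\Theta_0\}$. Let $\tilde\theta$ be hard thresholding at $\Lambda$. A zero coordinate has risk $O(\Lambda/N)$. A coordinate with mean $t>0$ has risk at most $1+t^2\,\mathbb P(g_1\le\Lambda-t)$. This is at most $1+t^2$, and for $t\ge e^\eta\Lambda$ it is bounded by a constant depending only on $\eta$. Summing a geometric series over the spikes below $e^\eta\Lambda$ gives

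$$\sup_\Theta\mathcal R(\tilde\theta;\theta,1)\le\frac{e^{2\eta}}{1-e^{-2\eta}}\,\Lambda^2+O_{J,\eta}(\Lambda).$$

Compare this with Lemma 5. Let $N\to\infty$, then $J\to\infty$, and then $\eta\to0$. The ratio of the two bounds tends to

$$\frac2{(1-\nu)^2}\int_0^\infty\big(\min\{1,s\}-\nu s\big)_+^2\,\frac{ds}s=\frac{2\left[\log(1/\nu)-(1-\nu)\right]}{(1-\nu)^2}=K_-(\nu).\qquad\square$$

### 6.5 Proof of Theorem 3

We use four standard facts.

- *Concentration.* A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. In particular, $\mathbb E\operatorname{dist}(g,A)\le\sqrt{2\log(1/\gamma(A))}$.
- *Sudakov's inequality.* A $\rho$-separated subset of a set of Gaussian width $\omega$ has at most $\exp(C\omega^2/\rho^2)$ points.
- *Gordon's inequality* (Gordon, 1988). On a fixed set of unit vectors of Gaussian width $\omega$, we have $\inf\|Xh\|\ge\sqrt{m-1}-\omega-t$ with probability at least $1-e^{-t^2/2}$.
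- *The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.* Let $C_v$ be closed subsets of a probability simplex, indexed by its vertices. If every $x$ lies in some $C_v$ with $x_v>0$, then the sets have a common point.

Write $w=w(\Theta)$, $\tau=4\sigma/\sqrt m$ and $\beta=C_0\sqrt D$. Here $C_0$ is a large universal constant, so that in particular $\beta\ge26w$. Let $\mathcal N$ be a maximal $w$-separated subset of $\Theta/\tau$. It is finite.

Define the Huber function $c_L(x)=\int_0^{\|x\|}\min\{\nu t,L\}\,dt$. Its gradient is $\nu$-Lipschitz and has norm at most $L$, so

$$c_L(x+h)-c_L(x)-\langle\nabla c_L(x),h\rangle\le c_{2L}(h).\tag{15}$$

Put $c=c_{8w}$. For $a\in(-\infty,+\infty]^{\mathcal N}$ and $v$ with $a_v<\infty$, let

$$F_v(a)=\{u:\ a_{v'}\ge a_v+\langle u,v'-v\rangle-c(v'-v)\ \text{ for all }v'\in\mathcal N\}.$$

Call $v$ *good* for $a$ if $a_v<\infty$ and $\mathbb E\operatorname{dist}(g,F_v(a))\le\beta$. In that case $F_v(a)$ contains a point of norm at most $\beta$, namely the mean of the projection of $g$ onto it.

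**Lemma 6** *There is $a\in\mathbb R^{\mathcal N}$ for which every $v\in\mathcal N$ is good.*

*Proof.* We first show that every $a\not\equiv+\infty$ has a good point. Let $v_0$ minimize $a$. For $u\in\mathbb R^n$, let $v(u)$ minimize $a_v-\langle u,v\rangle+c_{4w}(v-v_0)$, with ties broken in a fixed order. By (15),

$$u-\nabla c_{4w}(v(u)-v_0)\in F_{v(u)}(a).\tag{16}$$

By Markov's inequality, with probability at least $1/2$ we have $\langle g,v-v_0\rangle\le2w\|v-v_0\|$ for all $v$. On this event, comparison with $v_0$ shows that $t=\|v(g)-v_0\|$ satisfies

$$4wt-8w^2/\nu\le c_{4w}(v(g)-v_0)\le2wt.$$

Hence $t\le4w/\nu$.

The part of $\Theta/\tau$ within distance $\rho$ of one of its points has Gaussian width at most $\rho w$. By Sudakov's inequality, it is covered by $e^{Cw^2}$ balls of radius $\rho/2$ centred in $\Theta/\tau$. Iterating $\lceil\log_2(16/\nu)\rceil$ times shows that at most $e^{C'D}$ points of $\mathcal N$ lie within $4w/\nu$ of $v_0$. So some $v$ has $\mathbb P(v(g)=v)\ge\frac12e^{-C'D}$. By concentration and (16),

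$$\mathbb E\operatorname{dist}(g,F_v(a))\le\sqrt{2C'D+2\log2}+4w\le\beta.$$

Now let $x$ range over the probability simplex on $\mathcal N$, and put $a_v=-\log x_v$. Let $C_v$ be the set of $x$ for which $v$ is good. Goodness implies $a_v\le a_{v'}+\beta\|v'-v\|+c(v'-v)$ for all $v'$, so $x_v$ is bounded away from $0$ on $C_v$. Where $x_v>0$, the distance $\operatorname{dist}(g,F_v(a))$ is lower semicontinuous in $x$. Thus $C_v$ is closed by Fatou's lemma, and the KKM lemma applies. □

**The regularizer.** Fix $a$ from Lemma 6. Let $F_v$ be the intersection of $F_v(a)$ with a closed ball about the origin, of radius at least $\beta$ and so large that $\mathbb E\operatorname{dist}(g,F_v)\le2\beta$. Its support function $G_v(h)=\max_{u\in F_v}\langle u,h\rangle$ satisfies

$$G_v(h)\ge-\beta\|h\|,\qquad\langle g,h\rangle\le G_v(h)+\operatorname{dist}(g,F_v)\|h\|.\tag{17}$$

Define

$$r_0(x)=\max_{v\in\mathcal N}\{a_v+G_v(x-v)-c(x-v)\},\qquad r(\theta)=\tau^2r_0(\theta/\tau).$$

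Both functions are finite and $\nu$-weakly convex. For $v\in\mathcal N$ and $x=v+h$,

$$r_0(x)\ge a_v+G_v(h)-8w\|h\|.\tag{18}$$

Every element of $\partial r_0(x)$ is a convex combination of vectors $u-\nabla c(x-v')$, where $v'$ attains the maximum in $r_0(x)$ and $u\in F_{v'}$ attains $G_{v'}(x-v')$. For such a pair,

$$a_v\ge a_{v'}+\langle u,v-v'\rangle-c(v-v')\ge r_0(x)-\langle u,h\rangle-8w\|h\|.$$

Combine this with (18) and $\|\nabla c\|\le8w$, and rescale. We obtain

$$\langle\xi,h\rangle\ge\tau\big(G_v(h)-24w\|h\|\big)\qquad\text{for all }h\text{ and all }\xi\in\partial r(\tau v+h).\tag{19}$$

**The event.** From here we follow the Gaussian width method for convex regularizers (Chandrasekaran *et al.*, 2012), with (19) in place of convexity.

Choose $v\in\mathcal N$ such that $\Delta=\theta^*-\tau v$ has $\|\Delta\|\le\tau w\le\sigma$. Then $e'=X\Delta+e$ has law $N(0,\bar\sigma^2I)$, where $\bar\sigma^2=\sigma^2+\|\Delta\|^2\le2\sigma^2$. Given $e'$, the vector $X^Te'$ is Gaussian with mean $\|e'\|^2\Delta/\bar\sigma^2$ and covariance $\|e'\|^2(I-\Delta\Delta^T/\bar\sigma^2)$. Let $z$ be a unit vector parallel to $\Delta$. For a standard Gaussian $g$ we can then write

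$$\frac{X^Te'}m=\rho g+\zeta,\qquad\rho=\frac{\|e'\|}m,\qquad\|\zeta\|\le\frac{\|e'\|^2\|\Delta\|}{m\bar\sigma^2}+\rho|\langle g,z\rangle|.$$

Let $\mathcal K=\{h:G_v(h)\le8\beta\|h\|\}$. By (17), its unit vectors have Gaussian width at most $10\beta$. Consider the event

$$\|e'\|^2\le2m\bar\sigma^2,\quad|\langle g,z\rangle|\le\beta,\quad\operatorname{dist}(g,F_v)\le3\beta,\quad\|Xh\|\ge\tfrac12\sqrt m\,\|h\|\ \text{ on }\mathcal K.$$

Take $C_0$ large, and then $C$ large. By concentration and Gordon's inequality, the event fails with probability at most $3\exp(-\beta^2/2)+2\exp(-c_2m)\le\exp(-10D)$, where $c_2>0$ is universal. On the event, $\rho\le\tau/2$ and $\|\zeta\|\le2\tau w+\tau\beta/2$.

**The error bound.** Suppose that $\theta=\tau v+h$ satisfies the left side of (4). Then some $\xi\in\partial r(\theta)$ has $\|X^TXh/m-\rho g-\zeta+\xi\|\le\tau\beta$. Take the inner product with $h$, and use (17), (19) and $26w\le\beta$:

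$$\frac{\|Xh\|^2}m+(\tau-\rho)G_v(h)\le4\tau\beta\|h\|.$$

Since $\tau-\rho\ge\tau/2$, this shows that $h\in\mathcal K$. Using $G_v(h)\ge-\beta\|h\|$, we get $\|h\|^2/4\le5\tau\beta\|h\|$. Hence $\|\theta-\theta^*\|\le20\tau\beta+\tau w\le C\sigma\sqrt{D/m}$.

Finally, (18) gives

$$\mathcal F(\tau v+h)\ge\frac{\|Xh-e'\|^2}{2m}+\tau^2a_v+\tau\big(G_v(h)-8w\|h\|\big).$$

On the event, the right side grows quadratically on $\mathcal K$, and it is at least $\tau^2a_v+7\tau\beta\|h\|$ outside $\mathcal K$. So $\mathcal F$ is coercive. □

### 6.6 Proof of Theorem 4

In both parts, the ISTA subproblem is strongly convex. Put $W=I/\alpha-X^TX/m\succeq0$ and $\|x\|_W^2=x^TWx$. Since $\mathcal L$ is quadratic, $\theta_{k+1}$ minimizes $\mathcal F(\theta)+\frac12\|\theta-\theta_k\|_W^2$. Therefore

$$\mathcal F(\theta_{k+1})+\tfrac12\|\theta_{k+1}-\theta_k\|_W^2\le\mathcal F(\theta_k),\qquad W(\theta_k-\theta_{k+1})\in\partial\mathcal F(\theta_{k+1}).\tag{20}$$

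*Part 1.* The function $\mathcal F=(1-\nu)\mathcal L+(r+\nu\mathcal L)$ is convex, so stationary solutions are global. Convexity and (20) give

$$2\big(\mathcal F(\theta_{k+1})-\mathcal F(\hat\theta)\big)\le\|\theta_k-\hat\theta\|_W^2-\|\theta_{k+1}-\hat\theta\|_W^2.$$

Sum over the iterations. The rate follows because $\mathcal F(\theta_k)$ is non-increasing and $W\preceq I/\alpha$.

*Part 2.* Here $I/(2\alpha)\preceq W\preceq I/\alpha$. If $\theta_{k+1}$ violates the error bound, then (4) and (20) give $\|\theta_{k+1}-\theta_k\|>\alpha\sigma\sqrt{D/m}$. By (20), this step decreases $\mathcal F$ by at least $\alpha\sigma^2D/(4m)$. The total decrease is at most $\mathcal F(\theta_0)-\min\mathcal F$, which is finite because $\mathcal F$ is continuous and coercive. □
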